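# Universal investment strategies in markets that react to the investor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how strongly a stationary and ergodic market may react to an investor's trades before universal growth-optimal investment becomes impossible. Let $\delta_m$ bound the influence, on the next observation, of the trades made more than $m$ periods ago. For every profile $\delta_m\downarrow0$ we find the largest fraction of the optimal growth rate that can be secured without knowing the market. One kernel-based strategy secures it for all profiles at once. For $\delta_m=c/m$ the fraction is $\min(1,1/c)$. In markets with Gaussian noise, where old trades shift the drift by $O(m^{-\beta})$, the strategy is optimal for $\beta>1/2$, while for $\beta<1/2$ no positive fraction can be secured. If the impact can be subtracted from the prices by someone who knows the model, no rate of decay is needed.

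*Key words and phrases:* sequential investment, universal portfolios, price impact, stationary and ergodic processes, reactive environments.

## 1 Introduction

This paper studies sequential investment when prices respond to the investor's own trades. The investor chooses a portfolio in each period, knows nothing about the law of the market, and seeks the largest long-run rate of growth. If the price relatives form a stationary and ergodic process that ignores the investor, ignorance costs nothing in the limit. Algoet [1] constructed a universal strategy for this case. Györfi, Lugosi, and Udina [13] showed that kernel-based strategies are universal and perform remarkably well on historical data. They single out the absence of market reaction as a key assumption, and warn that profits of the size they report would provoke a reaction.

We remove this assumption. An unobserved environment is stationary and ergodic, with no mixing condition. The law of each observation depends, in an unknown way, on the environment and on all past portfolios of the investor. Let $\delta_m$ measure the influence of the portfolios that are more than $m$ periods old, and put

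$$
\Lambda(\delta)=\limsup_{M\to\infty}\frac1M\sum_{i=1}^\infty e^{-(\delta_{M+1}+\dots+\delta_{M+i})},
\qquad
\kappa(\delta)=\frac{\Lambda(\delta)}{1+\Lambda(\delta)},
\tag{1}
$$

with $\kappa=1$ when $\Lambda=\infty$. The main result is that **$\kappa(\delta)$ is exactly the fraction of the optimal growth rate that can be guaranteed without knowledge of the market.** In particular, a universal strategy exists if and only if $\Lambda(\delta)=\infty$.

Formula (1) has a simple reading. Old trades may barely move today's price and still affect what the investor gets to observe. Holding cash for $M$ periods lets the market partly forget them, and this buys about $\Lambda M$ periods of optimal trading. We show that the resulting rate can be reached without knowing the optimal strategy, the reaction, or the profile, and that in general nothing better is possible.

The results are asymptotic, and we make no claim about finite-horizon performance. The markets used for the impossibility results mark the limits of the assumptions and are not meant to be realistic.

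Section 2 gives the model and reviews related work. Section 3 defines the strategy and states its guarantees. Section 4 states the matching impossibility results. All proofs are in Section 5.

## 2 Setup, mathematical model

There are $d$ risky assets and cash, which serves as the unit of account. A portfolio is a point of $A=\{\mathbf b\in\mathbb R_+^d:\sum_jb^{(j)}\le1\}$, and $\mathbf b=0$ means holding only cash. In period $n$ the investor chooses $\mathbf b_n\in A$ and then observes $\mathbf Y_n\in\mathbb R^q$. The first $d$ coordinates of $\mathbf Y_n$ are the logarithms of the price relatives, and the others are side information. The gain in period $n$ is $G_n=g(\mathbf b_n,\mathbf Y_n)$, where

$$
g(\mathbf b,\mathbf y)=\log\Big(1+\sum_{j=1}^d b^{(j)}\big(e^{y^{(j)}}-1\big)\Big).
$$

Thus the capital is $S_n=S_0e^{R_n}$ with $R_n=G_1+\dots+G_n$, and the average growth rate is $W_n=R_n/n$. A *strategy* chooses $\mathbf b_n$ as a measurable function of $\mathbf Y_1^{n-1}$ and of an independent random seed.

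Let $(\Omega,\mathcal F,\mathbb P)$ be a standard probability space with an invertible, measure-preserving, ergodic transformation $T$. The point $\omega$ is the unobserved environment. The *history*

$$
\mathbf h_n=(\mathbf b_n,\mathbf b_{n-1},\dots,\mathbf b_1,0,0,\dots)
$$

belongs to the compact product space $\mathcal H=A^{\mathbb N}$. A *market* is specified by distributions $Q(\omega,\mathbf h)$ on $\mathbb R^q$ that are measurable in $\omega$ and weakly continuous in $\mathbf h$. Given $\omega$, the seed, and the past,

$$
\mathbf Y_n\sim Q(T^n\omega,\mathbf h_n).
$$

We assume that for some $\rho\ge0$ with $\mathbb E\rho<\infty$, and for all $\omega$ and $\mathbf h$,

$$
\int\max_{j\le d}|y^{(j)}|^2\,Q(\omega,\mathbf h;d\mathbf y)\le\rho(\omega)^2 .
\tag{2}
$$

The conditional second moment of $G_n$ is then at most $\rho_n^2$, where $\rho_n=\rho(T^n\omega)$.

The *optimal growth rate* $W^*$ is the supremum of the numbers $w$ for which some strategy, designed with full knowledge of $(\Omega,\mathbb P,T,Q)$, has $\liminf_nW_n\ge w$ almost surely. Clearly $W^*\ge0$. A strategy is *universal* for a class of markets if $\liminf_n W_n\ge W^*$ almost surely in each of them.

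When $Q(\omega,\mathbf h)$ is a point mass that does not depend on $\mathbf h$, we recover the model of [13], with one asset as numéraire. Condition (2) is then the usual integrability of the log price relatives, and $W^*$ is the rate identified by Algoet and Cover [2].

To measure the memory of the reaction, let $\mathbf h|m$ denote $\mathbf h$ with all but its first $m$ entries replaced by $0$. A *profile* is a non-increasing sequence $\delta$ of nonnegative numbers tending to zero. A market *has profile $\delta$* if one of the following two bounds holds for all large $m$:

$$
\sup_{\omega,\mathbf h}\mathrm{KL}\big(Q(\omega,\mathbf h|m)\,\|\,Q(\omega,\mathbf h)\big)\le\delta_m,
\tag{3}
$$

$$
\sup_{\omega,\mathbf h}\mathrm{TV}\big(Q(\omega,\mathbf h|m),Q(\omega,\mathbf h)\big)\le1-e^{-\delta_m}.
\tag{4}
$$

Here KL is relative entropy and $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. The two notions turn out to give the same answer.

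Learning in reacting environments has been studied under other restrictions. Even-Dar, Kakade, and Mansour [10] treat connected, partially observed decision processes with finitely many states. Farias, Moallemi, Van Roy, and Weissman [12] treat finite alphabets with a finite, unknown memory. Ryabko and Hutter [19] allow arbitrary dependence within a known countable class of "value-stable" environments. They leave open the problem of finding necessary and sufficient conditions that do not rely on countability. Theorems 1 and 3 give such a condition for the classes defined by a profile. In finance, Park and Van Roy [17] learn the coefficients of a parametric impact model, and Neuman and Zhang [16] learn a linear impact kernel from independent episodes.

Our thresholds have analogues in the uniqueness theory of chains of infinite order. Divergence of the series in (1) has the form of Harris's condition [14]. The exponent $1/2$ parallels the square-summability criterion of Johansson and Öberg [15], whose exponent Berger, Hoffman, and Sidoravicius [4] showed to be sharp by a multiscale construction. Those results concern uniqueness of a stationary law and are not used below.

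## 3 A kernel-based strategy for reacting markets

The strategy of [13] evaluates its experts on past prices, which can mislead when prices react. For example, let $d=q=1$ and $Y_n=b_{n-1}-3/4$. As long as the stock has only fallen, each expert of [13] holds either cash or the default uniform portfolio. By induction $b_n\le1/2$ for all $n$, so the growth rate is at most $0$. The constant portfolio $b_n=1$ earns $1/4$.

We therefore let experts take turns in trading the whole capital. Trying experts over increasingly long intervals is an idea of de Farias and Megiddo [11] and of Poland and Hutter [18]. We select among them by the exponential-weights method of Auer, Cesa-Bianchi, Freund, and Schapire [3].

A *kernel function* is a map from a Euclidean space to $A$ of the form

$$
\mathbf y\mapsto\frac{\sum_i\mathbf a_i\,e^{-\ell\|\mathbf y-\mathbf y_i\|^2}}{\sum_ie^{-\ell\|\mathbf y-\mathbf y_i\|^2}},
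$$

where the sums are finite, $\ell$ is a positive integer, and the points $\mathbf a_i\in A$ and $\mathbf y_i$ have rational coordinates. An *$N$-period kernel rule* $\pi=(\pi_1,\dots,\pi_N)$ trades over a block of $N$ periods. In the $i$-th period it applies the kernel function $\pi_i$ to the $i-1$ observations made so far in the block. In particular, $\pi_1$ is constant.

An *expert* consists of an integer $N$ and a distribution, with finite support and rational weights, on the $N$-period kernel rules. It is *run* on an interval of periods as follows. First, cash is held for a number of periods drawn uniformly from $\{0,\dots,N-1\}$. Then consecutive blocks are played, each with a freshly drawn rule, until the interval ends. There are countably many experts, and we fix an enumeration.

The strategy $\mathbf B$ works in epochs $j=1,2,\dots$. Epoch $j$ consists of $j^2$ rounds of $j$ periods each. In round $r$ of this epoch:

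1. Draw $I_r\in\{1,\dots,j\}$ with probabilities $p_{r,i}$ proportional to $\exp\big(-j^{-3/2}\sum_{s<r}\hat\ell_{s,i}\big)$.
2. Run expert $I_r$ for the round.
3. Clip each of the $j$ gains to $[-c_j,c_j]$, where $c_j=j^{1/4}$, and let $\bar G$ be the average of the clipped gains. Set $\ell_r=(c_j-\bar G)/(2c_j)$ and $\hat\ell_{r,i}=\ell_r\,\mathbb I_{\{I_r=i\}}/p_{r,i}$.

The strategy depends on nothing but $d$ and $q$.

**Theorem 1** *In every market with profile $\delta$,*

$$
\liminf_{n\to\infty}W_n(\mathbf B)\ge\kappa(\delta)\,W^*\qquad\text{almost surely.}
$$

*If $\Lambda(\delta)=\infty$, then $\mathbf B$ is universal for these markets, and no strategy has $\liminf_nW_n>W^*$ with positive probability.*

For $\delta_m=c/m$, we have $\Lambda=\infty$ if $c\le1$ and $\Lambda=1/(c-1)$ if $c>1$. Hence $\kappa=\min(1,1/c)$. By comparison, $\kappa=1$ whenever $\limsup_m m\delta_m\le1$, and $\kappa=0$ whenever $m\delta_m\to\infty$.

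Call a market *Gaussian* if, for some $q'\ge d$, the first $q'$ coordinates of $\mathbf Y_n$ equal $\mu(T^n\omega,\mathbf h_n)+\sigma\xi_n$ and the others depend only on $T^n\omega$. Here $\sigma>0$ and the $\xi_n$ are independent standard normal vectors. The *impact at lag $m$* is

$$
\Delta_m=\sup_{\omega,\mathbf h}\|\mu(\omega,\mathbf h)-\mu(\omega,\mathbf h|m)\| .
$$

The left side of (3) equals $\Delta_m^2/(2\sigma^2)$, which gives the following.

**Corollary 1** *In a Gaussian market with $\Delta_m\le c\,m^{-1/2}$ for all large $m$, the strategy $\mathbf B$ attains at least the fraction $\min(1,2\sigma^2/c^2)$ of $W^*$. In particular, it is universal for all Gaussian markets with $\Delta_m=o(m^{-1/2})$.*

In these results the impact may be nonlinear and may depend on hidden variables such as liquidity. If an investor who knows the model can strip the impact from the observations, no rate of decay is required.

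**Theorem 2** *Consider the markets of the form $\mathbf Y_n=\Phi(\mathbf Z_n,\mathbf h_n)$, where $\mathbf Z_n=\mathbf Z(T^n\omega)$ takes values in a Euclidean space, $\Phi$ is continuous, and $\Psi(\Phi(\mathbf z,\mathbf h),\mathbf h)=\mathbf z$ for some continuous $\Psi$. The strategy $\mathbf B$ is universal for this class.*

**Remark.** (PROPAGATOR MODELS.) Theorem 2 covers models in the style of Bouchaud, Gefen, Potters, and Wyart [5], in which log prices are displaced by $\sum_{l\ge0}k(l)f(\mathbf b_{n-l}-\mathbf b_{n-l-1})$. The function $f$ may be any continuous function, and $k$ any bounded monotone sequence. The increments of $k$ are then absolutely summable, so the returns are continuous in the history. Neither $f$, nor $k$, nor the law of the unaffected returns has to be known.

**Remark.** (SIZE OF THE POSITION.) So far the market reacts to portfolio proportions. The proofs of Theorems 1 and 2 use only that $g$ is continuous, that $g(0,\cdot)=0$, and that the conditional second moment of $G_n$ is at most $\rho_n^2$ for every history. They therefore also apply when $\mathbf b_n$ is a bounded vector of money positions and $g$ is the profit. In that version the reaction depends on the amounts traded, $W_n$ is the average profit, and no solvency constraint is imposed.

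## 4 Limits of universality

The next two results show that the fraction in Theorem 1 and the exponent in Corollary 1 cannot be improved.

**Theorem 3** *Let $\delta$ be a profile with $\Lambda(\delta)<\infty$, and let $\kappa'>\kappa(\delta)$. There is a finite family of markets with $d=1$ and $q=2$, each satisfying both (3) and (4) for large $m$, with gains in $[0,1]$ and $W^*=1$, such that every strategy has $\sup_n\mathbb EW_n<\kappa'$ in at least one of them.*

By Fatou's lemma, no strategy secures the fraction $\kappa'$ almost surely throughout this family.

**Theorem 4** *Let $0<\beta<1/2$ and $\varepsilon>0$. There is a finite family of Gaussian markets with $d=1$, $q=3$, $\sigma=1$, bounded drift, $\Delta_m=O(m^{-\beta})$, and $W^*\ge1/2$, such that every strategy has $\limsup_n\mathbb EW_n\le\varepsilon$ in at least one of them.*

**Remark.** (THE CRITICAL CASE.) The markets of Theorem 3 are not Gaussian. We do not know whether the constant in Corollary 1 is sharp within the Gaussian class.

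We now describe the two families. In both, $A=[0,1]$, the markets are indexed by $z\in\{1,\dots,K\}$, and $b_n=0$ for $n\le0$. Fix continuous functions $\chi_0,\dots,\chi_K:[0,1]\to[0,1]$ with disjoint supports. We require that $\chi_0(0)=1$ and that, for $z\ge1$, $\chi_z=1$ on a neighborhood of a nondegenerate closed interval $I_z\subset(1/2,1)$. Period $n$ is called *idle* if $\chi_0(b_n)>0$.

### The markets of Theorem 3

The environment is a sequence of independent *keys* $\theta_n$, uniform on $\{1,\dots,K\}$. Period $n$ is a *hit* if $\chi_{\theta_n}(b_n)>0$. It is a *miss* if it is neither idle nor a hit.

Given $m_0\ge1$, put $p_m=0$ for $m<m_0$ and $p_m=e^{-\delta_m}$ for $m\ge m_0$. In period $n$, define

$$
e_m=\max_{0\le k\le m}\ \prod_{l=0}^{k-1}\chi_{\theta_{n-l}}(b_{n-l})\prod_{l=k}^{m-1}\chi_0(b_{n-l}),
\qquad
p(\mathbf h_n)=\sum_{m\ge1}(p_m-p_{m-1})\,e_m .
$$

Thus $e_m>0$ exactly when the last $m$ periods consist of idle periods followed by hits, either part possibly empty.

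The price relative is $1+(e^{\chi_{\theta_n}(b_n)}-1)/b_n$, read as $1$ at $b_n=0$. This makes $G_n=\chi_{\theta_n}(b_n)$. With probability $p(\mathbf h_n)$, the side information in market $z$ is the *signal* $\theta_{n+1}+z$, reduced modulo $K$ to $\{1,\dots,K\}$. Otherwise it is $0$.

### The markets of Theorem 4

Here keys are handed down a hierarchy of time scales by weak signals. Fix an integer $r$ with $r(1-2\beta)\ge4$, and large integers $D$ and $j_0$. Put $L_j=2^{rj}$.

The environment contains a uniformly distributed $2$-adic integer $\zeta$. For $j\ge j_0$, the *windows of level $j$* are the intervals of $L_j$ periods that start at the times $n$ with $L_j\mid n+\zeta$. Each window $J$ lies in a *parent* window of the next level, and $J^+$ denotes the window of the same level that follows $J$. Every window $J$ of level above $j_0$ carries an independent key $\theta_J$, uniform on $[0,1]$.

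This environment is ergodic. Indeed, its restriction to the levels up to $j$ is a tower of height $L_j$ over a Bernoulli shift, and these restrictions generate it.

Time $n$ is a *slot of level $j$* if $2^j$ is the largest power of two dividing $n+\zeta$. A window $J$ of level $j$ contains $L_j2^{-j-1}$ slots of level $j$, and we call the first one $t(J)$. Let $k_z$ map $[0,1]$ affinely onto $I_z$. Let $\phi_j:\mathbb R\to[0,1]$ be continuous, with $\phi_j(x)=1$ for $|x|\le2^{-j}$ and $\phi_j(x)=0$ for $|x|\ge2^{1-j}$. In market $z$, the *gate* of $J$ is

$$
\gamma(J)=\phi_j\big(b_{t(J)}-k_z(\theta_{\mathrm{parent}(J)})\big).
$$

We take $j_0$ so large that $\gamma(J)>0$ implies $\chi_z(b_{t(J)})=1$. An investor who has recently come out of a long idle stretch enjoys the *exemption*

$$
x_j(n)=\prod_{l=0}^{DL_{j+1}-1}(\chi_0+\chi_z)(b_{n-l})\ \prod_{l=3L_{j+1}}^{DL_{j+1}-1}\chi_0(b_{n-l}).
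$$

Let $J_{j_0}(n)$ be the window of level $j_0$ preceding the one that contains $n$. The first two coordinates of $\mathbf Y_n$ carry standard normal noise. Their drifts are

$$
\mu^{(1)}=-\tfrac12+\tfrac52\,\gamma(J_{j_0}(n))\,\chi_z(b_n),
\qquad
\mu^{(2)}=L_j^{-\beta}\max\{\gamma(J),x_j(n)\}\,\theta_{J^+}.
$$

The formula for $\mu^{(2)}$ applies when $n$ is a slot of level $j>j_0$, with $J$ the window of that level containing $n$. At other times $\mu^{(2)}=0$. The third coordinate is a calendar: a real number that encodes $n+\zeta$.

## 5 Proofs

It is useful to let the market start from an arbitrary history. Let $\mathcal M$ be the set of laws of $(\omega,\mathbf h_0)$ on $\Omega\times\mathcal H$ whose first marginal is $\mathbb P$. Under $\nu\in\mathcal M$ we put $\mathbf h_n=(\mathbf b_n,\dots,\mathbf b_1,\mathbf h_0)$, and the investor is not told $\mathbf h_0$. Define

$$
V_N(\nu)=\sup_{\text{strategies}}\mathbb E_\nu R_N,
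\qquad
\underline W=\inf_{\nu\in\mathcal M}\ \sup_{N\ge1}\frac{V_N(\nu)}N\ \ge0 .
$$

The number $\underline W$ is a relative of the worst-case value of [19]. We first show that $\mathbf B$ attains it in every market, and then compare it with $W^*$.

We use one standard fact about Young measures (see [7]). Give $\mathcal M$ the weakest topology that makes $\nu\mapsto\int f\,d\nu$ continuous whenever $f$ is measurable in $\omega$, continuous in $\mathbf h$, and $\mathbb E\max_{\mathbf h}|f|<\infty$. Since $\mathcal H$ is compact and metrizable, the convex set $\mathcal M$ is compact in this topology.

**Lemma 1** *Let $\Theta(c)=\mathbb E\min(\rho,\rho^2/c)$, which tends to $0$ as $c\to\infty$. For every $\nu$ and every strategy,*

$$
\mathbb E_\nu(|G_n|-c)^+\le\Theta(c),
\qquad
\limsup_{n\to\infty}\frac1n\sum_{i\le n}(|G_i|-c)^+\le\Theta(c)\quad\text{a.s.}
$$

*In particular, the gains are uniformly integrable, and $\mathbb E_\nu\max_{i\le n}|G_i|=o(n)$ uniformly over strategies.*

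**Proof.** Given $\omega$ and the past, $(|G_i|-c)^+$ has mean at most $\min(\rho_i,\rho_i^2/c)$ and second moment at most $\rho_i^2$. Almost surely $\sum_i\rho_i^2/i^2<\infty$, because $\rho_i\le i$ eventually and $\sum_ii^{-2}\mathbb E\{\rho^2\mathbb I_{\{\rho\le i\}}\}<\infty$. Now apply the martingale strong law given $\omega$, and then the ergodic theorem. Finally, $\mathbb E_\nu\max_{i\le n}|G_i|\le c+n\Theta(c)$. ∎

**Lemma 2** *For an $N$-period kernel rule $\pi$, let $f_\pi(\omega,\mathbf h)=\mathbb E\{R_N\mid\omega,\mathbf h_0=\mathbf h\}$. Then $f_\pi$ is continuous in $\mathbf h$, $|f_\pi|\le\rho_1+\dots+\rho_N$, and $V_N(\nu)=\sup_\pi\int f_\pi\,d\nu$.*

**Proof.** Suppose that the decision functions $\pi_{i+1},\dots,\pi_N$ are continuous. The expected gain from period $i$ on, when $\mathbf b$ is played in period $i$, satisfies $U_{N+1}=0$ and

$$
U_i(\omega,\mathbf h,\mathbf y_1^{i-1},\mathbf b)=\int\Big[g(\mathbf b,\mathbf y_i)+U_{i+1}\big(\omega,(\mathbf b,\mathbf h),\mathbf y_1^i,\pi_{i+1}(\mathbf y_1^i)\big)\Big]\,Q\big(T^i\omega,(\mathbf b,\mathbf h);d\mathbf y_i\big).
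$$

By backward induction, $U_i$ is bounded by $\rho_i+\dots+\rho_N$ in absolute value and is jointly continuous in its last three arguments. This uses the weak continuity of $Q$ and the uniform integrability given by (2). The first two claims follow.

For the third, fix the seed, so that the strategy is a sequence of measurable functions $\pi_1,\dots,\pi_N$. Kernel functions approximate continuous $A$-valued functions uniformly on compact sets: take a fine net of centers and then a large $\ell$. Hence they approximate any measurable $A$-valued function in probability, under any given law.

Replace $\pi_N,\pi_{N-1},\dots,\pi_1$ by kernel functions, in this order. Replacing $\pi_i$ does not change the law of $(\omega,\mathbf h_{i-1},\mathbf Y_1^{i-1})$, and $U_i$ is continuous in $\mathbf b$. By dominated convergence, each replacement can be made to cost arbitrarily little. ∎

For an expert with rules $\pi^1,\dots,\pi^k$ and weights $\lambda_1,\dots,\lambda_k$, define its *guarantee*

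$$
v(\omega)=\frac1N\min_{\mathbf h\in\mathcal H}\sum_{i=1}^k\lambda_if_{\pi^i}(\omega,\mathbf h).
$$

The minimum is taken separately for each $\omega$. This matters because the investor's history becomes correlated with the environment. The first covering argument in the next proof resembles those used for semi-uniform ergodic theorems [20].

**Lemma 3** *(a) There is $\nu_*\in\mathcal M$ with $V_N(\nu_*)\le N\underline W$ for all $N$. (b) For every $w<\underline W$, some expert has $\mathbb Ev>w$.*

**Proof.** By Lemma 2, $\sup_NV_N/N$ is lower semicontinuous on the compact set $\mathcal M$. This gives (a).

For (b), take $w<w'<\underline W$. The open sets $\{\nu:\int f_\pi\,d\nu>Nw'\}$, over all $N$ and all $N$-period kernel rules, cover $\mathcal M$. Choose a finite subcover, and let $N_0$ be the largest length in it.

Given $\nu$, play a rule whose set in the subcover contains $\nu$. If its length is $N$, the law of $(T^N\omega,\mathbf h_N)$ again belongs to $\mathcal M$. Next play a rule chosen for that law, ignoring earlier observations, and continue in this way. We obtain

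$$
V_n(\nu)\ge nw'-N_0(|w'|+\mathbb E\rho)\qquad\text{for all }n\text{ and }\nu.
$$

So there is a single $n$ with $V_n(\nu)>nw$ for all $\nu$.

A second finite subcover gives $n$-period kernel rules $\pi^1,\dots,\pi^k$ such that the compact convex set

$$
\Big\{\Big(\int f_{\pi^i}\,d\nu\Big)_{i\le k}:\nu\in\mathcal M\Big\}
$$

is disjoint from $(-\infty,nw]^k$. Strict separation yields a probability vector $\lambda$ with $\min_\nu\int\sum_i\lambda_if_{\pi^i}\,d\nu>nw$, and we may take $\lambda$ rational. Choosing $\mathbf h_0$ as a measurable near-minimizer for each $\omega$ shows that this minimum equals $n\mathbb Ev$. ∎

**Lemma 4** *Suppose that an expert with block length $N$ is run on periods $t+1,\dots,u$, and let $\bar\rho=\sum_{|l|\le N}\rho\circ T^l$. Given $\omega$ and the past up to time $t$, the expected gain is at least*

$$
\sum_{i=t}^{u-1}v(T^i\omega)-\bar\rho(T^t\omega)-2\bar\rho(T^u\omega).
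$$

**Proof.** For $t\le i\le u-N$, the periods $i+1,\dots,i+N$ form a block with probability $1/N$. In that case their expected gain is at least $Nv(T^i\omega)$, whatever the history. The periods outside complete blocks are among the first $N$ and the last $N$, so they cost at most $\bar\rho(T^t\omega)+\bar\rho(T^u\omega)$. Finally, $\sum_{u-N<i<u}|v(T^i\omega)|\le\bar\rho(T^u\omega)$. ∎

**Lemma 5** *In every market, $\liminf_nW_n(\mathbf B)\ge\underline W$ almost surely.*

**Proof.** Fix an expert $e$ with guarantee $v$, and an epoch $j\ge e$. With $\eta=j^{-3/2}$, the standard inequality for exponential weights with nonnegative losses (see [6, proof of Theorem 3.1]) reads

$$
\sum_r\ell_r-\sum_r\hat\ell_{r,e}\le\frac{\log j}\eta+\frac\eta2\sum_r\sum_ip_{r,i}\hat\ell_{r,i}^{\,2}.
$$

Given $\omega$ and the past before round $r$, the inner sum on the right has mean at most $j$. Under the same conditioning, the mean of $\hat\ell_{r,e}$ is the expected loss from running $e$ in that round. So the right side has conditional mean at most $j^{3/2}(\log j+1)$. In units of total gain this is multiplied by $2jc_j$, which gives $o(j^3)$.

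Let $t_j\sim j^4/4$ be the last period of epoch $j$, and let $\Gamma_j$ be the sum of the clipped gains in that epoch. By Lemma 4,

$$
\mathbb E\{\Gamma_j\mid\omega,\text{ past up to }t_{j-1}\}\ge\sum_{i=t_{j-1}}^{t_j-1}\Big[v(T^i\omega)-\min\Big(\rho_{i+1},\frac{\rho_{i+1}^2}{c_j}\Big)\Big]-3\sum_t\bar\rho(T^t\omega)-o(j^3),
$$

where $t$ ranges over the endpoints of the rounds of the epoch.

Sum over the epochs. The terms involving $c_j$ contribute $o(t_j)$ by the ergodic theorem, since $c_j\to\infty$. The endpoints have density zero, so they also contribute $o(t_j)$: bound $\bar\rho$ by $c+(\bar\rho-c)^+$ and let $c\to\infty$. Thus the conditional means add up to at least $t_j(\mathbb Ev-o(1))$ almost surely.

Since $|\Gamma_j|\le j^{13/4}$ and $\sum_jj^{13/2}/t_j^2<\infty$, the martingale strong law gives the same bound for $\Gamma_1+\dots+\Gamma_j$. An incomplete epoch contributes $o(t_j)$, and Lemma 1 removes the clipping. Hence $\liminf_nW_n(\mathbf B)\ge\mathbb Ev$ almost surely. Lemma 3(b) completes the proof. ∎

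The next lemma extends Lemma 3(a) to stopping times.

**Lemma 6** *Uniformly over all strategies and all stopping times $\tau\le n$ of the investor's information,*

$$
\mathbb E_{\nu_*}\{R_\tau-\tau\underline W\}\le o(n).
$$

**Proof.** Take an expert with $\mathbb Ev\ge\underline W-\varepsilon$, and run it on periods $\tau+1,\dots,n$. Lemmas 3(a) and 4 give

$$
n\underline W\ge\mathbb E_{\nu_*}R_\tau+(\underline W-\varepsilon)\,\mathbb E_{\nu_*}(n-\tau)-\mathbb ED_n,
$$

where

$$
D_n=\max_{0\le t\le n}\Big|\sum_{i=t}^{n-1}(v\circ T^i-\mathbb Ev)\Big|+3\max_{0\le t\le n}\bar\rho\circ T^t .
$$

By the ergodic theorem, $D_n/n\to0$ almost surely. It is also dominated by uniformly integrable averages, so $\mathbb ED_n=o(n)$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

The last lemma concerns only the profile. Its proof follows a device of Datko [8].

**Lemma 7** *Let $u_n=e^{-(\delta_1+\dots+\delta_n)}$ and $\Lambda_K=\limsup_M(Mu_M)^{-1}\sum_{M<n\le KM}u_n$. Then $\Lambda(\delta)=\sup_K\Lambda_K$. If this number is finite, then $\Lambda(\alpha\delta)\to\Lambda(\delta)$ as $\alpha\uparrow1$.*

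**Proof.** Put $\Lambda'=\sup_K\Lambda_K\le\Lambda(\delta)$. We may assume that $\Lambda'<\infty$. Choose an integer $K$ such that $\sum_{M<n\le KM}1/n\ge2(\Lambda'+1)$ for all $M$. For all large $M$,

$$
\sum_{M<n\le KM}u_n\le(\Lambda'+1)Mu_M ,
$$

so some $M'\in(M,KM]$ satisfies $M'u_{M'}\le Mu_M/2$. Iterating gives $M=M_0<M_1<\cdots$ with $M_{l+1}\le KM_l$ and $M_lu_{M_l}\le2^{-l}Mu_M$. Summing over the intervals $(M_l,M_{l+1}]$ with $l\ge k$, we get

$$
\sum_{n>K^kM}u_n\le(\Lambda'+1)\,2^{1-k}Mu_M .
$$

For $0<\alpha\le1$, apply Hölder's inequality on $(M,K^kM]$ and on each $(K^lM,K^{l+1}M]$ with $l\ge k$. This gives

$$
\Lambda(\delta)\le\Lambda(\alpha\delta)\le K^{k(1-\alpha)}(\Lambda')^\alpha+\sum_{l\ge k}K^{(l+1)(1-\alpha)}\big((\Lambda'+1)2^{1-l}\big)^\alpha .
$$

Let $\alpha\uparrow1$ and then $k\to\infty$. ∎

**Proof of Theorem 1.** Let $\mathbf C$ be any strategy and let $w>\underline W$. Write $P$ for the law of the play of $\mathbf C$ in the actual market, and suppose that $p=P\{\liminf_nW_n>w\}>0$. We prove that

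$$
(w-\underline W)\,p\,\Lambda(\delta)\le\underline W .
\tag{5}
$$

This implies the theorem. If $\Lambda=\infty$, then (5) is impossible, so no strategy exceeds $\underline W$ with positive probability, and $W^*=\underline W$ by Lemma 5. If $\Lambda<\infty$ and $\underline W<W^*$, then for every $w\in(\underline W,W^*)$ some strategy has $p=1$. Inequality (5) gives $\underline W\ge\kappa(\delta)w$, and Lemma 5 applies again.

Fix an integer $K$ and $0<\eta<p/3$. For a constant $c\ge0$, let

$$
E_i=\{R_l\ge wl-c\ \text{ for all }l\le i\},\qquad E=\bigcap_iE_i .
$$

Choose $c$ so that $P(E)\ge p-\eta$. Let $\mathcal G_k$ be generated by $\omega$, the seed, and $\mathbf Y_1^k$. All conditional probabilities below are the versions defined by the kernels $Q$. By Lévy's zero–one law there is a $k$ for which the event $F=\{P(E\mid\mathcal G_k)\ge1-\eta\}$ has $P(F)\ge p-2\eta$.

Now start from $\nu_*$, hold cash for $M$ periods, and then begin $\mathbf C$. Let $P'$ be the law of this play, with time shifted by $M$. Adjoin the hidden initial history to $\mathcal G_k$. Adjoin it also to the play under $P$, as a variable that has the same joint law with the environment but has no effect on the observations. Then $P$ and $P'$ agree at time $0$.

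After the same $i-1$ observations, the histories in period $i$ under $P'$ and $P$ are $\mathbf h$ and $\mathbf h|(M+i)$, respectively, for some $\mathbf h$. For large $M$, the two laws of the $i$-th observation therefore satisfy (3) or (4) with $m=M+i$. Put $s_i=\delta_{M+1}+\dots+\delta_{M+i}$. As $M\to\infty$ we have $s_k\to0$. By Pinsker's inequality under (3), or by coupling under (4), it follows that $P'(F)\ge p-3\eta$ for large $M$.

For $i\ge k$, let $x=P(E_i\mid\mathcal G_k)$ and $y=P'(E_i\mid\mathcal G_k)$. On $F$ we have $x\ge1-\eta$.

- Under (3), the chain rule and the data-processing inequality give $x\log(1/y)-H(x)\le s_i$, where $H$ is the binary entropy. Hence $y\ge(e^{-H(\eta)}e^{-s_i})^{1/(1-\eta)}$.
- Under (4), successive maximal couplings keep the two plays identical up to time $i$ with probability at least $e^{-s_i}$. Hence $y\ge e^{-s_i}-\eta$.

In both cases $y\ge e^{-s_i}-\eta'$ on $F$, where $\eta'$ depends only on $\eta$ and tends to zero with it.

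Let $\tau$ be the first $i$ at which $E_i$ fails, capped at $KM$. Since $\tau\ge i$ on $E_i$ for $i\le KM$,

$$
\mathbb E'\tau\ge(p-3\eta)\Big(\sum_{i=1}^{KM}e^{-s_i}-k-\eta'KM\Big).
$$

The first $M$ periods gain nothing. The next $\tau$ periods gain at least $w(\tau-1)-c-\max_{i\le(K+1)M}|G_i|$. Applying Lemmas 1 and 6 to the stopping time $M+\tau\le(K+1)M$, we obtain

$$
(w-\underline W)\,\mathbb E'\tau\le M\underline W+o(M).
$$

Divide by $M$, take the upper limit as $M\to\infty$, and let $\eta\to0$. This yields $(w-\underline W)\,p\,\Lambda_{K+1}\le\underline W$. Lemma 7 now gives (5). ∎

**Proof of Theorem 2.** Let $w<W^*$. By uniform integrability, Fatou's lemma, and Lemma 2, for every large $N$ some $N$-period kernel rule has $\mathbb ER_N\ge Nw$ in the actual market. Since $\Phi$ is continuous, the portfolios chosen by this rule are continuous functions $\mathbf a_i(\mathbf Z_1^{i-1})$.

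Start from $\nu_*$. An investor who knows $\Psi$ can compute $\hat{\mathbf Z}_n=\Psi(\mathbf Y_n,\mathbf h_n|n)$. By the compactness of $\mathcal H$, for each $\mathbf z$,

$$
\sup_{\mathbf h}\|\Psi(\Phi(\mathbf z,\mathbf h),\mathbf h|n)-\mathbf z\|\to0 .
$$

By stationarity, $\hat{\mathbf Z}_n-\mathbf Z_n\to0$ in probability. Let the investor use $\mathbf a_1,\dots,\mathbf a_N$ in consecutive blocks, with $\hat{\mathbf Z}$ in place of $\mathbf Z$.

In the $i$-th period of a block, replacing $\mathbf h_n$ by $\mathbf h_n|i$ in the formula for the gain changes its expectation by at most

$$
\epsilon_i=\mathbb E\sup_{\mathbf h}\big|g(\mathbf b,\Phi(\mathbf Z,\mathbf h))-g(\mathbf b,\Phi(\mathbf Z,\mathbf h|i))\big|,
$$

where $\mathbf b$ is the first entry of $\mathbf h$. By dominated convergence, $\epsilon_i\to0$. After this replacement, continuity and uniform integrability show that the expected gains of the successive blocks converge to the number $\mathbb ER_N\ge Nw$ above.

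Lemma 3(a) therefore gives $\underline W\ge w-N^{-1}\sum_{i\le N}\epsilon_i$. Let $N\to\infty$ and $w\uparrow W^*$, and apply Lemma 5. ∎

**Proof of Theorem 3.** Choose $\lambda>\Lambda(\delta)$ with $\lambda/(1+\lambda)<\kappa'$. By Lemma 7, there is $\alpha\in(0,1)$ with $\Lambda(\alpha\delta)<\lambda$. Choose $m_0$ such that, for all $M\ge m_0$,

$$
1+\sum_{i\ge1}e^{-\alpha(\delta_{M+1}+\dots+\delta_{M+i})}\le\lambda M,
\qquad
1-e^{-\delta_M}\ge\sqrt\alpha\,\delta_M .
\tag{6}
$$

Finally, choose $K$ such that $1-1/K\ge\sqrt\alpha$ and $\lambda/(1+\lambda)+(m_0+1)/K<\kappa'$.

*The profile.* The series defining $p(\mathbf h)$ converges uniformly, so $Q$ is continuous in $\mathbf h$. The numbers $e_l$ are non-increasing in $l$. Passing from $\mathbf h$ to $\mathbf h|m$ replaces each $e_l$ with $l>m$ by $e_m$.

Let $m\ge m_0$ and $a=\sum_{l\le m}(p_l-p_{l-1})e_l$, so that $a\ge p_me_m$. Then

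$$
a\le p(\mathbf h)\le p(\mathbf h|m)=a+(1-p_m)e_m\le a/p_m .
$$

It follows that $Q(\omega,\mathbf h)\ge e^{-\delta_m}Q(\omega,\mathbf h|m)$ as measures. This implies both (3) and (4).

*The informed investor.* An investor who knows $z$ holds cash in period $1$. Afterwards the investor decodes each signal and plays a point of $I_{\theta_n}$. Every $e_m$ then remains equal to $1$, so the signal never fails, and $W^*=1$.

*An arbitrary strategy.* Couple the $K$ markets so that they share the sequence $\theta_n+z$ modulo $K$, the seed, and the coins that decide whether a signal is sent. The observations coincide before the first non-idle period, and that period is a hit in at most one market. Fix a market in which it is a hit with probability at most $1/K$. If all periods are idle, nothing is gained. It remains to treat the event that the first non-idle period is a miss. On this event let $N_{\rm hit}$ and $N_{\rm idle}$ count the hits and the idle periods among $1,\dots,n$. Off this event set both to zero.

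Consider a maximal run of hits that is preceded by exactly $M\ge0$ idle periods. These idle periods come after the first miss, so they are themselves preceded by a non-idle period. At the $i$-th hit of the run we therefore have $e_m=0$ for $m>M+i$, and a signal is sent with probability at most $p_{M+i}$.

Without a signal, the next key is uniform given the seed, the observations, and the earlier keys. So the run continues with conditional probability at most

$$
p_{M+i}+(1-p_{M+i})/K .
$$

When $M+i\ge m_0$, this is at most $e^{-\alpha\delta_{M+i}}$, by (6) and the choice of $K$.

If $M\ge m_0$, the conditional expected length of the run is thus at most $\lambda M$. If $M<m_0$, it is at most $(1+\lambda)m_0$. In the latter case no signal precedes the run, so a run of this kind starts at any given time with probability at most $1/K$. Different runs are preceded by disjoint idle stretches. Hence

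$$
\mathbb EN_{\rm hit}\le\lambda\,\mathbb EN_{\rm idle}+n(1+\lambda)m_0/K .
$$

Since $N_{\rm hit}+N_{\rm idle}\le n$, and only hits produce a gain,

$$
\mathbb EW_n\le\frac1K+\frac\lambda{1+\lambda}+\frac{m_0}K<\kappa'. \qquad ∎
$$

**Proof of Theorem 4.** For each $\omega$, the drift is a continuous function of finitely many portfolios. The coordinate $\mu^{(1)}$ depends only on the last $2L_{j_0}$ of them. At a slot of level $j$, the coordinate $\mu^{(2)}$ lies in $[0,L_j^{-\beta}]$ and depends only on the last $D2^rL_j$ of them. Hence $\Delta_m\le(D2^r/m)^\beta$ for large $m$.

For $j\ge j_0$, define $J_{j+1}(n)$ as the window of level $j+1$ that precedes the parent of $J_j(n)$. Then

$$
J_j(n)\subset J_{j+1}(n)^+,\qquad J_j(n)\subset(n-4L_j,\,n).
$$

*The informed investor.* This investor always plays in $I_z$, so that $x_j(t)=1$ for $1\le t\le3L_{j+1}$. For every window $J\subset[1,\infty)$ of level $j>j_0$, the investor estimates $\theta_{J^+}$ by $L_j^\beta$ times the average of $Y^{(2)}$ over the level-$j$ slots of $J$, clipped to $[0,1]$. At the times $t(J')$, for the subwindows $J'$ of $J^+$ of level $j-1$, the investor plays the image of this estimate under $k_z$.

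Call $J$ *noisy* if $L_j^\beta$ times the average of the noise over these slots exceeds $2^{-j}$ in absolute value. By Chebyshev's inequality, this has probability at most

$$
4^j\,2^{j+1}L_j^{2\beta-1}\le2^{1-j}.
$$

Suppose that $J\subset[1,\infty)$ is not noisy and that $\max\{\gamma(J),x_j\}=1$ at all its level-$j$ slots. Then every subwindow of $J^+$ of level $j-1$ has gate $1$.

For large $n$, let $j>j_0$ be the largest level with $J_j(n)\subset[1,\infty)$. Then $J_j(n)\subset[1,2L_{j+1}]$, where $x_j=1$. By downward induction, $\gamma(J_{j_0}(n))=1$ unless one of the windows $J_i(n)$, $i>j_0$, is noisy. If the noise is extended to negative times, these exceptional events form a stationary and ergodic sequence in $n$. Their frequency is therefore at most $2^{1-j_0}$ almost surely.

Since $g(b,\mathbf y)\ge b\,y^{(1)}$ and $b\ge1/2$, the conditional expected gain is at least $1$ when $\gamma(J_{j_0}(n))=1$. It is always at least $-1/2$. By the martingale strong law, $W^*\ge1/2$ as soon as $j_0\ge3$.

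*An arbitrary strategy.* By Jensen's inequality, the conditional expected gain in period $n$ is at most

$$
\mu^{(1)}+\tfrac12=\tfrac52\,\gamma(J_{j_0}(n))\,\chi_z(b_n).
$$

Call $n$ *profitable* if this quantity is positive. Profitable periods are not idle.

Let $\tau$ be the first time at which $\chi_{z'}(b_\tau)>0$ for some $z'\ge1$. Before $\tau$ all gates are zero, and the $K$ markets produce identical observations. We can therefore fix a market $z$ in which $\mathbb P\{\tau<\infty,\ \chi_z(b_\tau)>0\}\le1/K$. If $\tau=\infty$, no period is profitable. It remains to treat the event

$$
F=\{\tau<\infty,\ (\chi_0+\chi_z)(b_\tau)=0\}.
$$

Let $J$ have level $j>j_0$. Say that $J$ *leaks* if $\max\{\gamma(J),x_j(t)\}>0$ at one of its level-$j$ slots $t\ge1$. Say that $J$ is *cracked* if it does not leak, and yet some subwindow of $J^+$ of level $j-1$ has a positive gate. We claim that

$$
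\mathbb P\{J\text{ is cracked}\mid\zeta\}\le2^{r+3-j}/|I_z| .
\tag{7}
$$

To see this, modify the market by setting to zero the level-$j$ drift $\mu^{(2)}$ during $J$, as well as the gates of those subwindows. Keep the same seed and noise. The modified portfolios are independent of $\theta_{J^+}$. If $J$ does not leak, they agree with the true portfolios up to and including the first time one of those gates is positive. So cracking requires one of $2^r$ numbers independent of $\theta_{J^+}$ to fall within $2^{2-j}$ of $k_z(\theta_{J^+})$. This proves (7).

Consequently, for each $n$, the probability that some $J_j(n)$ with $j>j_0$ is cracked is at most $2^{r+3-j_0}/|I_z|$.

Suppose now that $F$ occurs, that $n$ is profitable, and that none of these windows is cracked. Let $j$ be the lowest level with $\gamma(J_j(n))=0$. It exists because windows before time $1$ have gate zero, and it exceeds $j_0$. Since $J_{j-1}(n)\subset J_j(n)^+$ has a positive gate, $J_j(n)$ leaks. Thus $x_j(t)>0$ at some level-$j$ slot $t\ge1$ with $n-4L_j<t<n$. There are two cases.

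- *Case $t<\tau$.* Each of the finitely many such $t$ is a slot of at most one level. This case therefore accounts for only finitely many $n$.
- *Case $t\ge\tau$.* The first product in $x_j(t)$ cannot involve $b_\tau$, so $t-DL_{j+1}\ge\tau$. By the second product, the $(D-3)L_{j+1}$ periods in $(t-DL_{j+1},\,t-3L_{j+1}]$ are idle. They lie in $[1,n)$, and $n$ comes at most $4L_{j+1}$ periods after the last of them.

In the second case, $n$ follows the end of a maximal idle stretch in $[1,n)$ by at most $4/(D-3)$ times the length of that stretch. At most $4N/(D-3)$ of the periods $n\le N$ have this property. Collecting the bounds, and using bounded convergence for the first case, we obtain

$$
\limsup_{N\to\infty}\mathbb EW_N\le\frac52\Big(\frac1K+\frac{2^{r+3-j_0}}{\min_z|I_z|}+\frac4{D-3}\Big).
$$

The right side is below $\varepsilon$ if $K$ and $D$, and then $j_0$, are chosen large enough. ∎

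## References

[1] P. Algoet. Universal schemes for prediction, gambling, and portfolio selection. *Annals of Probability*, 20:901–941, 1992.

[2] P. Algoet and T. Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Annals of Probability*, 16:876–898, 1988.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

[4] N. Berger, C. Hoffman, and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory and Dynamical Systems*, 38:1342–1352, 2018.

[5] J.-P. Bouchaud, Y. Gefen, M. Potters, and M. Wyart. Fluctuations and response in financial markets: the subtle nature of "random" price changes. *Quantitative Finance*, 4:176–190, 2004.

[6] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5:1–122, 2012.

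[7] C. Castaing, P. Raynaud de Fitte, and M. Valadier. *Young Measures on Topological Spaces.* Kluwer, Dordrecht, 2004.

[8] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM Journal on Mathematical Analysis*, 3:428–445, 1972.

[9] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, Hoboken, 2006. (For the chain rule, the data-processing inequality, and Pinsker's inequality.)

[10] E. Even-Dar, S. Kakade, and Y. Mansour. Reinforcement learning in POMDPs without resets. In *Proceedings of IJCAI*, pages 690–695, 2005.

[11] D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53:762–799, 2006.

[12] V. Farias, C. Moallemi, B. Van Roy, and T. Weissman. Universal reinforcement learning. *IEEE Transactions on Information Theory*, 56:2441–2454, 2010.

[13] L. Györfi, G. Lugosi, and F. Udina. Nonparametric kernel-based sequential investment strategies. *Mathematical Finance*, 16:337–357, 2006.

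[14] T. E. Harris. On chains of infinite order. *Pacific Journal of Mathematics*, 5:707–724, 1955.

[15] A. Johansson and A. Öberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Mathematical Research Letters*, 10:587–601, 2003.

[16] E. Neuman and Y. Zhang. Statistical learning with sublinear regret of propagator models. arXiv:2301.05157, 2023.

[17] B. Park and B. Van Roy. Adaptive execution: exploration and learning of price impact. arXiv:1207.6423, 2012.

[18] J. Poland and M. Hutter. Defensive universal learning with experts. In *Proceedings of Algorithmic Learning Theory*, pages 356–370, 2005.

[19] D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405:274–284, 2008.

[20] R. Sturman and J. Stark. Semi-uniform ergodic theorems and applications to forced systems. *Nonlinearity*, 13:113–143, 2000.
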